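\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{tikz}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\type}[1]{\langle #1\rangle}
\newcommand{\probDef}[3]{\begin{quote}\textsc{#1}\\
  \textbf{Input:} #2\\ \textbf{Question:} #3\end{quote}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Campaigning against Every Diffusion Order\\ on Society Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a briber whose candidate must win in whatever order opinions
later spread through a society graph with $\tau$ voter types. This problem is
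known to be fixed-parameter tractable in the number $m$ of candidates. We show
that the exponent of its running time is essentially quadratic in $\tau$. For
Plurality, Copeland, Maximin, Bucklin, and STV it can be solved in time
$2^{O(\tau^2)}$, up to polynomial factors, while the Exponential Time
Hypothesis excludes both $2^{o(\tau^2/\log\tau)}$ and $2^{(m!)^2/m^{12}}$. For
the same rules, and with no complexity assumption, expressing the winning
condition for a given number of voters as an integer linear program takes
$\Theta(\tau^2)$ integer variables in the worst case.
\end{abstract}

\section{Introduction}

A campaign manager decides which voters to approach, but has little say in who
talks to whom afterwards. The order of these conversations can decide the
election, so a cautious manager looks for a campaign that succeeds under all
orders. We ask how much computation this caution costs.

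We work in the model of Faliszewski, Gonen, Kouteck\'y, and
Talmon~\cite{fgkt}. Voters with the same preference order form one vertex, or
\emph{type}, of a \emph{society graph}. A briber pays for shifting a preferred
candidate upward in some of the votes. Then, one at a time, the types join
neighboring types that hold a local majority. In the \emph{optimistic} variant
of the problem the preferred candidate has to win for some order of these
steps, and in the \emph{pessimistic} variant for all of them. Faliszewski et
al.\ show that both variants are fixed-parameter tractable in the number $m$
of candidates, by way of integer linear programs (ILPs). Their pessimistic
program has a block of variables for each ordering of the $\tau\le m!$ types,
so the resulting time bound is triply exponential in $m$.

A diffusion order is described by $O(\tau\log\tau)$ bits, a campaign is
described by $\tau$ integers, and an ILP with $\tau$ variables can be solved
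in time $2^{O(\tau\log\tau)}$ (in this section we omit polynomial factors).
One might therefore hope for an algorithm with this running time. For the
optimistic variant under Plurality or Borda there is a simple one
(Remark~\ref{rem:optimistic}). For the pessimistic variant the exponent turns
out to be quadratic. We list our results for Plurality, Copeland, Maximin,
Bucklin, and STV. They also hold for Borda, with an extra factor of $\log m$
next to $\tau^2$ in the upper bounds.
\begin{enumerate}
\item Under the Exponential Time Hypothesis (ETH), the pessimistic variant
  cannot be solved in time $2^{o(\tau^2/\log\tau)}$, nor in time
  $2^{(m!)^2/m^{12}}$, even if the voters are listed one by one
  (Theorem~\ref{thm:eth}). With weights in binary, it is $\Sigma_2^p$-complete
  (Corollary~\ref{cor:sigma}).
\item It can be solved in time $2^{O(\tau^2)}$, and hence in time
  $2^{O((m!)^2)}$ (Theorem~\ref{thm:algorithm}). So one exponential can be
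  removed from the known bound, and under ETH little more is possible.
\item In the worst case, $\Theta(\tau^2)$ integer variables are necessary and
  sufficient for an ILP to express that a society of a given size elects the
  preferred candidate under every order (Theorem~\ref{thm:ilp}). This result
  is unconditional, and it allows any number of constraints and continuous
  variables.
\end{enumerate}

The lower bounds hold in the basic model, with unit prices and with edges
given by single swaps. The reason for the square is that the briber picks
about $\tau$ numbers of about $\tau$ bits each, and \emph{every one of these
bits can matter}. We build societies in which a diffusion order can select two
of the numbers, recover their digits, and test them against a constraint
stored in the weight of another type. To survive all orders, the briber has to
write down a coloring of a graph with about $\tau^2/\log\tau$ edges.

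Two limitations should be kept in mind. First, a factor of $\log\tau$
separates the exponents in our time bounds. Second, the hardest instances have
exponentially many voters in terms of $\tau$. The latter cannot be avoided,
because for $n$ voters exhaustive search takes time $(n\tau)^{O(\tau)}$. Our
lower bound does extend to smaller electorates: if $\log n=O(\tau^\gamma)$ for
a fixed rational $\gamma\in(0,1]$, then under ETH exhaustive search is optimal
up to a factor of $O(\log\tau)$ in the exponent.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model}
gives the definitions. Section~\ref{sec:order} contains our two constructions.
We use them to bound running times in Section~\ref{sec:complexity} and the
size of ILPs in Section~\ref{sec:ilp}. Open questions are collected in
Section~\ref{sec:outlook}.

\section{Related Work}\label{sec:related}

We discuss diffusion and bribery in turn, and then the sources of our
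techniques.

\subsection{Diffusion in Social Networks}

The closest work is that of Faliszewski et al.~\cite{fgkt}. Besides giving
their algorithms, they prove that bribery in society graphs is NP-hard for
Borda, and that it is NP-hard to tell whether some diffusion order makes a
given candidate a Plurality winner. The second proof exploits the fact that a
light vertex is left behind if its heavy neighbor moves first, and we use this
effect as well. Both reductions use about as many candidates as there are
elements in the instance they start from, so they are consistent with a singly
exponential dependence on $m$. Kouteck\'y and Talmon~\cite{multiparty} obtain
fixed-parameter algorithms for several competing campaigners through
Presburger arithmetic, and Gonen et al.~\cite{heuristics} study heuristics for
diffusion by local elections. We do not know of a published lower bound that
distinguishes the pessimistic variant from the optimistic one.

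For networks of individual voters, the effect of the update order was studied
by Bredereck and Elkind~\cite{be} and by Bredereck et al.~\cite{bjk}.

\subsection{Bribery in Elections}

Shift bribery is due to Elkind et al.~\cite{swap}, and the view of an election
as a vector of type counts follows Knop et al.~\cite{unifying}. Without
diffusion, Knop et al.~\cite{single} replaced doubly exponential ILP-based
algorithms for many bribery problems with ones that are singly exponential in
$m$ and polynomial in the number of voters. Under ETH, our results exclude
such an improvement for the pessimistic variant.

Fitzsimmons et al.~\cite{veryhard} found $\Sigma_2^p$-complete control
problems for rules whose winners are hard to compute. In our setting Plurality
suffices.

\subsection{Other Related Work}

We pass through a two-level version of \textsc{Subset Sum}. Other such
versions are known to be $\Sigma_2^p$-complete; see Eggermont and
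Woeginger~\cite{ew} and Gr\"une and Wulf~\cite{gw}. We need more, namely a
reduction in which the number of items is close to the \emph{square root} of
the size of the original instance. Packing many equations into the digits of
one is a classic device~\cite{karp}. Letting the inner player name a violated
constraint is familiar from lower bounds for quantified Boolean formulas. For
example, Grigorjew and Lampis~\cite{gl} show under ETH that $\forall\exists$
formulas in 3-CNF with $k$ existential variables cannot be decided in time
$2^{o(k^2)}$. There the outer player has many more than $k$ variables, whereas
our entire instance consists of $O(\tau)$ numbers.

Our algorithm enumerates the cells of a hyperplane arrangement and solves an
ILP in each. Bach et al.~\cite{berw} use this approach for $\forall\exists$
integer programs with few constraints. The parity argument in
Section~\ref{sec:ilp} is the midpoint lemma of Lubin et al.~\cite{lvz}; our
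contribution there is the family of societies to which it applies.

\section{Formal Model and Combinatorial Problem}\label{sec:model}

We use the basic asynchronous model of Faliszewski et al.~\cite{fgkt}. We
write $[k]$ for $\{1,\dots,k\}$ and $\N$ for the nonnegative integers.
Logarithms are binary.

\subsection{Society Graphs and Diffusion}

There are $m$ candidates, including the preferred candidate $p$. A \emph{type}
is a linear order over them. A \emph{society graph} has a set $V$ of $\tau$
types as its vertices, and two types are adjacent if they differ by one swap
of consecutive candidates. A \emph{society} is a vector $\mathbf w\in\N^V$,
where the \emph{weight} $w_v$ counts the voters of type $v$. The total number
of voters is $n$. Weights are encoded in binary, and a vertex of weight zero
is \emph{empty}.

A nonempty vertex $u$ can \emph{move} to a neighbor $v$ if
\[
  w_v>\textstyle\sum_{v'\in N[u]\setminus\{v\}}w_{v'},
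\]
where $N[u]$ is the closed neighborhood of $u$. The move transfers all voters
of $u$ to $v$. Voters thus move only to strictly heavier vertices, and an
empty vertex stays empty. We often use the following consequence: \emph{each
vertex moves at most once, and until then its weight does not decrease}. A
\emph{run} is a sequence of moves after which no move is possible. Since $u$
has at most one possible destination at any time, a society has at most
$\tau!$ runs.

\subsection{Voting Rules}

A voting rule $\calR$ maps each society to a set of winners. Our lower bounds
need the first of the following properties, and our upper bounds need the
second.

\begin{definition}[\bf Respecting duels]
A rule \emph{respects duels} if, whenever all voters rank the same two
candidates in the top two positions and more than half of them rank one of
these candidates first, this candidate is the only winner.
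\end{definition}

\begin{definition}[\bf $q$-linear rule]
Let $q=q(m)$ be a positive integer computable in polynomial time. The
\emph{pattern} of a society $\mathbf w\in\N^V$ is the list of signs
$\sgn(\alpha\cdot\mathbf w)$ for all $\alpha\in\{-q,\dots,q\}^V$. A rule is
\emph{$q$-linear} if, for every $V$, societies with the same pattern have the
same winners.
\end{definition}

The second notion is a quantitative form of the hyperplane rules of Mossel et
al.~\cite{mpr}.

\begin{example}
Plurality, Copeland, Maximin, Bucklin, and STV (with a fixed tie-breaking
order) elect a candidate ranked first by a majority, so they respect duels.
They are $1$-linear, since they only compare the sizes of sets of voters
defined by their types. Borda is $(m-1)$-linear. It respects duels, as does
every scoring rule that awards more for the first position than for the
second.
\end{example}

\subsection{Bribery in Society Graphs}

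A \emph{bribery action} swaps $p$ with the candidate directly above it in one
vote. We assume that $V$ contains every type that such actions can produce;
adding these as empty vertices multiplies $\tau$ by at most $m$. A society is
\emph{secure} if $p$ is an $\calR$-winner at the end of each of its runs.

\probDef{Pessimistic $\calR$-BSG}
{A society graph with a society $\mathbf w$, a candidate $p$, and a budget
$b$.}
{Can $\mathbf w$ be made secure by at most $b$ bribery actions?}

\section{Diffusion Order and Subset Sums}\label{sec:order}

In this section we first show that diffusion orders can search for a subset
with a prescribed sum. Then we show that such a search can inspect the digits
of a campaign. The following problem connects the two steps.

\probDef{Subset Sum Avoidance}
{Positive integers $a_1,\dots,a_k$ (the sizes of the \emph{items}), a positive
integer $t$, a nonempty set $I\subseteq[k]$ of \emph{adjustable} items, and a
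budget $b\in\N$ with $b<a_i$ for all $i\in I$.}
{Is there a safe adjustment?}

\noindent
Here an \emph{adjustment} is a vector $\mathbf x\in\N^k$ with
$\sum_i x_i\le b$ and $x_i=0$ for $i\notin I$. It is \emph{safe} if no
$S\subseteq[k]$ satisfies $\sum_{i\in S}(a_i-x_i)=t$. We call
$A=t+\sum_i a_i$ the \emph{magnitude} of the instance.

\begin{example}
Let $a_1=2$, $a_2=5$, $t=5$, $I=\{2\}$, and $b=3$. The choices $x_2=1$ and
$x_2=3$ are safe, while $x_2=0$ and $x_2=2$ are not. So spending more can
hurt.
\end{example}

\subsection{From Subset Sums to Society Graphs}

\begin{theorem}\label{thm:society}
Let $\calR$ respect duels. Given an instance of \textsc{Subset Sum Avoidance}
and an integer $r\ge5$ with $r!\ge2k+2$, one can build, in time polynomial in
$k$, $r$, and $\log A$, a society graph with
\[
  m=r+4,\qquad \tau=3k+7,\qquad \log n=O(\log A+r^4\log\tau),
\]
whose society can be made secure with budget $b$ if and only if there is a
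safe adjustment. Moreover, there is an affine map
$\mathbf x\mapsto\mathbf w(\mathbf x)$ from adjustments to $n$-voter societies
on this graph such that $\mathbf w(\mathbf x)$ is secure exactly if
$\mathbf x$ is safe.
\end{theorem}

\begin{proof}
The plan is to let the diffusion gather an arbitrary subset of the items at
one vertex, and then to test the weight of this vertex from below and from
above.

\paragraph{Types.}
The candidates are $p,c,d,e$ and the members of $[r]$. For a permutation
$\sigma$ of $[r]$ and $g,h\in\{0,1,2\}$, let $\type{p,g,h,\sigma}$ be the type
that begins with $p\succ c$ and continues with $\sigma$, where $d$ is inserted
after the first $g$ entries of $\sigma$ and $e$ before its last $h$ entries.
Let $\type{c,g,h,\sigma}$ be the same order with $p$ and $c$ exchanged. A
single swap between types of this form changes exactly one of the four
components: it exchanges $p$ and $c$, or changes $g$ or $h$ by one, or swaps
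two consecutive entries of $\sigma$. Conversely, as $r\ge5$, each change of
the first two kinds is a single swap, and so is each change of the last kind
when $g=h=0$.

Let $P$ consist of the lexicographically first $2k+2$ permutations of $[r]$.
They come in pairs that differ in the order of the last two entries, so
exactly $k+1$ of them are even. Denote these by
$\iota,\sigma_1,\dots,\sigma_k$, where $\iota$ is the identity. The graph has
the following vertices:
\begin{enumerate}
\item A \emph{collector} $\type{p,0,0,\sigma}$ for each $\sigma\in P$. The
  collector of $\iota$ is the \emph{root}.
\item An \emph{item vertex} for each $i\in[k]$. It is
  $\type{c,0,0,\sigma_i}$ if $i\in I$ and $\type{p,1,0,\sigma_i}$ otherwise.
\item The \emph{key} $\type{p,1,0,\iota}$, the \emph{lock}
  $\type{p,0,1,\iota}$, the \emph{relay} $\type{p,0,2,\iota}$, the \emph{sink}
  $\type{c,0,2,\iota}$, and the \emph{ballast} $\type{p,2,2,\iota}$.
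\end{enumerate}
An edge that changes $\sigma$ has an endpoint with an odd permutation. This
endpoint is a collector, and hence so is the other one. It follows that item
vertex $i$ is adjacent only to the collector of $\sigma_i$, that the ballast
is isolated, and that the remaining edges with an endpoint outside the
collectors form the path key--root--lock--relay--sink; see
Figure~\ref{fig:society}.

\begin{figure}[t]
\centering
\scriptsize
\begin{tikzpicture}[v/.style={rectangle,draw,minimum height=16pt}]
  \node[v,rounded corners,minimum width=62pt] (C) at (0,0) {other collectors};
  \node[v,label=below:{$a_i$}] (I1) at (-0.8,-1.1) {item $i\notin I$};
  \node[v,fill=black!15,label=below:{$a_j$}] (I2) at (0.8,-1.1) {item $j\in I$};
  \node[v] (R) at (2.6,0) {root};
  \node[v,label=below:{$T-1$}] (K) at (2.6,-1.1) {key};
  \node[v,label=above:{$2T$}] (L) at (4.2,0) {lock};
  \node[v,label=above:{$4T$}] (Y) at (5.8,0) {relay};
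  \node[v,fill=black!15,label=above:{$8T+2b$}] (S) at (7.4,0) {sink};
  \node[v,label=below:{$M-2t-1$}] (B) at (5.8,-1.1) {ballast};
  \draw (I1)--(C) (I2)--(C) (K)--(R) (R)--(L) (L)--(Y) (Y)--(S);
  \draw[double] (C)--(R);
\end{tikzpicture}
\caption{The graph built in Theorem~\ref{thm:society}. Shaded vertices rank
$c$ first; only their voters can be bribed.}
\label{fig:society}
\end{figure}

\paragraph{Weights.}
Label the two-element subsets of $[r]$ with the distinct integers
$1,\dots,\binom r2$. The \emph{height} $\eta(\sigma)\le r^4$ of a collector is
the sum of the labels of the pairs that $\sigma$ lists in increasing order. A
collector and its neighboring collectors have pairwise distinct heights.
Further, every collector other than the root has a higher neighbor. Indeed,
swapping two consecutive entries that are out of order increases the height
and gives a lexicographically earlier permutation, which belongs to $P$.

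Let $K=2k+3$. The collector of $\sigma$ has weight $AK^{\eta(\sigma)+1}$, and
item vertex $i$ has weight $a_i$. Define $T$ so that the collectors and the
item vertices have total weight $T+t$; note that $T>t+2$. The key, the lock,
the relay, and the sink have weights $T-1$, $2T$, $4T$, and $8T+2b$,
respectively. Let $M$ be the total weight assigned so far, and give the
ballast weight $M-2t-1$. Then $n=2(M-t)-1$, which satisfies the claimed bound.

All types rank $p$ and $c$ in the top two positions. So, after any bribery and
any run, $c$ is the only winner if at least $M-t$ voters rank $c$ first, and
$p$ is the only winner otherwise.

\paragraph{Bribery.}
A bribery transfers $x_i$ voters from each adjustable item vertex $i$ to its
collector, and $x_0$ voters from the sink to the relay, where
$x_0+\sum_{i\in I}x_i\le b$. No other actions exist. We show that the
resulting society is secure if and only if the adjustment $\mathbf x$ is safe.
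This proves the theorem, with $\mathbf w(\mathbf x)$ being the society
obtained for $x_0=0$.

After the bribery, for each $\sigma\in P$, the item vertices and the
collectors lower than $\sigma$ have total weight at most
\begin{equation}\label{eq:dominate}
  \textstyle\sum_i a_i+(2k+2)AK^{\eta(\sigma)}<AK^{\eta(\sigma)+1}.
\end{equation}

\paragraph{An unsafe adjustment loses.}
Suppose that $\sum_{i\in S}(a_i-x_i)=t$. Consider the following moves:
\begin{enumerate}
\item Each item vertex outside $S$ moves to its collector, which is its only
  neighbor and is heavier.
\item In order of nondecreasing height, each collector other than the root
  moves to its highest neighboring collector, say that of $\sigma$. This
  neighbor has not moved yet, so its weight is at least $AK^{\eta(\sigma)+1}$.
  All other voters in the closed neighborhood come from item vertices and from
  collectors lower than $\sigma$. By~\eqref{eq:dominate}, the move is legal.
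\item The root now has weight $(T+t)-t=T$, so the key moves to it.
\item The root has weight $2T-1$ and its only nonempty neighbor is the lock,
  so it moves there.
\item The lock, now of weight $4T-1$, moves to the relay. The relay, now of
  weight $8T-1+x_0$, moves to the sink, whose weight is $8T+2b-x_0\ge8T+x_0$.
\end{enumerate}
The nonempty vertices are now the sink, the ballast, and the item vertices in
$S$. No two of them are adjacent, so we have described a run. The sink holds
$M-t$ voters and $p$ loses.

\paragraph{A safe adjustment wins.}
Suppose that $p$ loses at the end of some run; we show that $\mathbf x$ is
unsafe. At least $M-t$ of the $M$ voters outside the ballast end up ranking
$c$ first. The $T-1>t$ voters of the key always stay together, so they are
among them. No item vertex ever gains voters, because the first such move
would come from its collector, which is heavier. Thus the voters of the key
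end in the sink.

Voters never return to a vertex, so these voters follow the only path from the
key to the sink. Hence the run contains, in this order, moves from the key to
the root, from the root to the lock, from the lock to the relay, and from the
relay to the sink. None of these four vertices makes any other move. In
particular, the key has weight $T-1$ when it moves, the lock has weight $2T$
when the root moves, and the root receives nothing from the lock.

Just before it moves, the root holds the voters of the key and those of some
set $U$ of collectors and item vertices. Let $W$ be the total weight of $U$
right after the bribery. The root outweighed the key when the key moved, so
$W>T-1$. The lock outweighs the root, so $W+T-1<2T$. Therefore $W=T$, and the
collectors and item vertices outside $U$ have total weight $t$. Every
collector weighs more than $t$, so all of them are item vertices. They form a
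set $S$ with $\sum_{i\in S}(a_i-x_i)=t$.
\end{proof}

\subsection{From Circuits to Subset Sums}

Next we show that a subset sum can look up two entries of the adjustment and
one entry of a fixed table, and pass what it finds to a Boolean circuit. Our
circuits consist of two-input NAND gates, and the \emph{size} of a circuit
counts its gates and its input bits. We identify a block of input bits with
the number it encodes.

\begin{proposition}\label{prop:circuit}
Let $L,\lambda\ge1$, let $b=2^\lambda-1$, and let
$F_0,\dots,F_L\in\{0,\dots,b\}$. Let $\Gamma(J_0,J_1,J_2,X,Y,Z)$ be a circuit
of size $s$, where each $J_\beta$ has $\lceil\log(L+1)\rceil$ bits and $X$ and
$Y$ have $\lambda$ bits each. In polynomial time one can build an instance of
\textsc{Subset Sum Avoidance} with budget $b$ such that:
\begin{enumerate}
\item $3(L+1)\le k\le3(L+1)+2s$ and $\log A=O(s)$;
\item the adjustable items are indexed by $\{1,2\}\times[L]$;
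\item an adjustment $\mathbf x$ is unsafe if and only if
  \[
    \Gamma(J_0,J_1,J_2,\;x_{1,J_1}+x_{2,J_2},\;F_{J_0},\;Z)=1
  \]
  for some $J_0,J_1,J_2\in\{0,\dots,L\}$ and some $Z$, where we put
  $x_{1,0}=x_{2,0}=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We write a system of equations in $0/1$ unknowns. There is one unknown for
each input bit, two unknowns $g$ and $g'$ for each gate $g$, and a
\emph{selector} $y_{\beta,i}$ for each $\beta\in\{0,1,2\}$ and
$i\in\{0,\dots,L\}$. Below, $X$, $Y$, and $J_\beta$ stand for the sums of
their bits with the appropriate powers of two.
\begin{align}
  X+\textstyle\sum_{\beta=1}^2\sum_{i=0}^L(b-x_{\beta,i})\,y_{\beta,i}&=2b,
    \label{eq:read}\\
  Y+\textstyle\sum_{i=0}^L(b-F_i)\,y_{0,i}&=b,\label{eq:table}\\
  \textstyle\sum_{i=0}^L y_{\beta,i}&=1 &&\text{for each }\beta,
    \label{eq:one}\\
  J_\beta+\textstyle\sum_{i=0}^L(L-i)\,y_{\beta,i}&=L &&\text{for each }\beta,
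    \label{eq:address}\\
  u+v+2g+g'&=3 &&\text{for each gate $g$ with inputs $u,v$},
    \label{eq:gate}\\
  g&=1 &&\text{for the output gate $g$}.\label{eq:output}
\end{align}
By~\eqref{eq:one} and~\eqref{eq:address}, for each $\beta$ exactly one
selector equals $1$, and $J_\beta$ is its index. Then~\eqref{eq:read}
and~\eqref{eq:table} say that $X=x_{1,J_1}+x_{2,J_2}$ and $Y=F_{J_0}$. Both
values are at most $b$, so they fit into $\lambda$ bits.
Equation~\eqref{eq:gate} holds for some $g'$ exactly if $g$ is the NAND of $u$
and $v$. So the system is solvable exactly if $\Gamma$ accepts an input of the
form given in the third claim.

It remains to merge the equations. Number them so that~\eqref{eq:read} comes
first. Let $B_\rho$ be one more than the maximum of the right-hand side of
equation $\rho$ and the sum of its coefficients for $\mathbf x=\mathbf 0$. For
every adjustment and all $0/1$ values of the unknowns, both sides of equation
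$\rho$ lie in $\{0,\dots,B_\rho-1\}$. Multiply equation $\rho$ by
$\prod_{\rho'<\rho}B_{\rho'}$ and add up the results. Since mixed-radix
representations are unique, the sum is equivalent to the system.

We let $t$ be the right-hand side of the sum. Each unknown that occurs in the
sum for $\mathbf x=\mathbf 0$ becomes an item, whose size is its coefficient
there. The adjustable items are the selectors $y_{\beta,i}$ with
$\beta\in\{1,2\}$ and $i\in[L]$. Their sizes exceed $b$, because they occur
both in~\eqref{eq:read} and in~\eqref{eq:one}. Equation~\eqref{eq:read} was
multiplied by $1$, so an adjustment lowers the coefficient of $y_{\beta,i}$ by
exactly $x_{\beta,i}$, as required. Finally, $A<2\prod_\rho B_\rho$ and
$\sum_\rho\log B_\rho=O(\lambda+\log(L+1)+s)=O(s)$.
\end{proof}

\section{Complexity of Pessimistic Campaigning}\label{sec:complexity}

We now combine the two constructions to obtain hardness results, and then give
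an algorithm that nearly matches them. Throughout this section we apply
Theorem~\ref{thm:society} with the smallest admissible $r$, so that
$m=O(\log\tau)$ and $\log n=O(\log A+\log^5\tau)$.

\subsection{General Intractability}

\begin{corollary}\label{cor:sigma}
If $\calR$ respects duels and its winners are computable in polynomial time,
then \textsc{Pessimistic $\calR$-BSG} is $\Sigma_2^p$-complete.
\end{corollary}

\begin{proof}
For membership, guess how many voters are bribed from each type to each other
type, and quantify universally over the runs, which have at most $\tau$ moves.

For hardness, take a sentence $\exists X\,\forall Z\;\psi(X,Z)$, where $\psi$
is a Boolean formula and $X$ has $\lambda$ bits. Deciding such sentences is
$\Sigma_2^p$-hard~\cite{stockmeyer}. Apply Proposition~\ref{prop:circuit} with
$L=1$, with $F_0=F_1=0$, and with a circuit that accepts exactly if
$J_1=J_2=1$ and $\psi(X,Z)$ is false. An adjustment is safe if and only if
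$\psi(x_{1,1}+x_{2,1},Z)$ holds for all $Z$, and $x_{1,1}+x_{2,1}$ can be any
$\lambda$-bit number. Theorem~\ref{thm:society} completes the reduction.
\end{proof}

\subsection{A Nearly Quadratic Exponent Is Necessary}

ETH states that, for some $\varepsilon>0$, no algorithm solves 3-SAT with
$\nu$ variables in time $O(2^{\varepsilon\nu})$. It implies that
3-colorability of graphs with $N$ vertices and edges in total cannot be
decided in time $2^{o(N)}$; see~\cite{ipz} and~\cite[Chapter~14]{book}. By
adding a vertex adjacent to all the others, we get the same for
4-colorability.

\begin{theorem}\label{thm:eth}
Assume ETH and let $\calR$ respect duels. Then no algorithm solves
\textsc{Pessimistic $\calR$-BSG} in time
\[
  2^{o(\tau^2/\log\tau)}\cdot(nm)^{O(1)}
  \qquad\text{or in time}\qquad
  2^{(m!)^2/m^{12}}\cdot n^{O(1)}.
\]
Further, for each rational $\gamma\in(0,1]$ there is a constant $\kappa$ such
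that no algorithm solves the instances with $\log n\le\kappa\tau^\gamma$ in
time $2^{o(\tau^{1+\gamma}/\log\tau)}\cdot(nm)^{O(1)}$.
\end{theorem}

\begin{proof}
Fix $\gamma$ and let $H$ be a simple graph with $N$ vertices and edges in
total. Put
\[
  \delta=\lceil\log(N+1)\rceil,\qquad
  L=\lceil(N\delta)^{1/(1+\gamma)}\rceil,\qquad
  \ell=\lceil L^\gamma\rceil,\qquad \lambda=5\ell .
\]
Then $L\ell\ge N\delta$. We may assume that $N$ is large, so that
$4\delta\le\ell\le L\le N$ and $L\le2^\ell$.

\paragraph{Checks.}
We form $N$ \emph{checks}: a pair $(v,v)$ for each vertex $v$, and one pair
$(u,v)$ for each edge $\{u,v\}$. Two maps $\chi_1,\chi_2$ from the vertices to
$\{0,1,2,3\}$ \emph{violate} a check $(u,v)$ if $u=v$ and
$\chi_1(u)\ne\chi_2(v)$, or if $u\ne v$ and $\chi_1(u)=\chi_2(v)$. They
violate no check exactly if they are the same proper coloring of $H$.

Give the vertices distinct \emph{locations}
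$(i(v),j(v))\in[L]\times\{0,\dots,\ell-1\}$. We write a check as a pair of
locations, using $4\delta$ bits. A $\lambda$-bit number has
$\lfloor5\ell/(4\delta)\rfloor\ge\ell/\delta$ slots of this length. As
$L\ell/\delta\ge N$, we can store all checks in numbers $F_0,\dots,F_L$. We
repeat checks as needed to fill every slot.

\paragraph{Encoding the colorings.}
Call $\mathbf x\in\N^{\{1,2\}\times[L]}$ \emph{well formed} if, in base $4$,
each $x_{1,i}$ has nonzero digits only in positions $0,\dots,\ell-1$, and each
$x_{2,i}$ only in positions $\ell,\dots,2\ell-1$. The entries of such a vector
sum to at most $L(4^{2\ell}-1)\le2^\lambda-1$, so it is within the budget. It
encodes the maps
\[
  \chi_1(v)=\text{digit $j(v)$ of }x_{1,i(v)},\qquad
  \chi_2(v)=\text{digit $\ell+j(v)$ of }x_{2,i(v)},
\]
and every pair of maps has such an encoding. Note that $\chi_1(u)$ and
$\chi_2(v)$ are the digits in positions $j(u)$ and $\ell+j(v)$ of the sum
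$x_{1,i(u)}+x_{2,i(v)}$.

\paragraph{The circuit.}
Let $\Gamma(J_0,J_1,J_2,X,Y,Z)$ accept exactly if one of the following holds:
\begin{enumerate}
\item $J_2=0$ and $X$ has a nonzero digit outside positions $0,\dots,\ell-1$.
\item $J_1=0$ and $X$ has a nonzero digit outside positions
  $\ell,\dots,2\ell-1$.
\item $Z$ is the number of a slot, this slot of $Y$ holds a check $(u,v)$ with
  $i(u)=J_1$ and $i(v)=J_2$, and the digits of $X$ in positions $j(u)$ and
  $\ell+j(v)$, taken as $\chi_1(u)$ and $\chi_2(v)$, violate the check.
\end{enumerate}
A binary tree of multiplexers selects one slot of $Y$, or one digit of $X$,
with $O(\lambda)$ gates. The first two tests also take $O(\lambda)$ gates.
What remains is a constant number of comparisons of $O(\delta)$-bit strings;
in particular, $u=v$ is tested by comparing locations. So $\Gamma$ has size
$O(\ell)$.

Apply Proposition~\ref{prop:circuit}. If an adjustment is not well formed,
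then one of the first two tests shows that it is unsafe. If it is well formed,
then these tests never succeed, and the third one can succeed exactly if
$\chi_1$ and $\chi_2$ violate some check. Hence a safe adjustment exists if
and only if $H$ is 4-colorable. The instance has $k=\Theta(L)$ and
$\log A=O(\ell)$.

\paragraph{Running times.}
Theorem~\ref{thm:society} now gives, in polynomial time, an equivalent
instance of \textsc{Pessimistic $\calR$-BSG} with $\tau=\Theta(L)$ and
$\log n=O(\ell+\log^5\tau)=O(\tau^\gamma)$. We have
\[
  \tau^{1+\gamma}/\log\tau=\Theta(N)
  \qquad\text{and}\qquad (nm)^{O(1)}=2^{o(N)}.
\]
So an algorithm as in the last claim would decide 4-colorability in time
$2^{o(N)}$. The first bound of the theorem is the case $\gamma=1$.

For the second bound, again take $\gamma=1$. For large $N$, minimality of $r$
gives $(r-1)!<2k+2<\tau$, and so $m!=(r+4)!<m^5\tau$. Also,
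$\log\tau\le m\log m=o(m^2)$. Thus
$(m!)^2/m^{12}<\tau^2/m^2=o(\tau^2/\log\tau)=o(N)$.
\end{proof}

\begin{remark}
There are at most $(n+1)^\tau$ societies that a bribery can produce, and each
has at most $\tau!$ runs. So for $\log n=O(\tau^\gamma)$, exhaustive search
has exponent $O(\tau^{1+\gamma})$. By Theorem~\ref{thm:eth}, under ETH no
algorithm can lower this exponent by more than a factor of order $\log\tau$.
\end{remark}

\subsection{A Quadratic Exponent Is Sufficient}

Once $\log n$ exceeds $\tau$, further voters add little to the difficulty. The
reason is that the diffusion depends only on the pattern of the society.

\begin{proposition}\label{prop:patterns}
Let $\calR$ be $q$-linear. The societies on a given graph have
$(2q+1)^{O(\tau^2)}$ patterns, and the pattern of a society determines whether
it is secure.
\end{proposition}

\begin{proof}
The count is the standard one for hyperplane arrangements. Let $\Phi(h,d)$ be
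the largest number of sign vectors of $h$ linear forms on a $d$-dimensional
real space. The points with a given sign vector form a convex set. So a new
nonzero form splits only those sets that meet its kernel, each into at most
three parts. This gives $\Phi(h,d)\le\Phi(h-1,d)+2\Phi(h-1,d-1)$ and, by
induction, $\Phi(h,d)\le(2h+1)^d$. In our case $h=(2q+1)^\tau$ and $d=\tau$.

A fixed sequence of moves sends the voters of each type $v$ to some type
$\pi(v)$. If it turns $\mathbf w$ into $\mathbf w'$, then
$\alpha\cdot\mathbf w'=\sum_v\alpha_{\pi(v)}w_v$. Hence the pattern of
$\mathbf w$ determines that of $\mathbf w'$. The pattern also determines which
moves are legal, as these conditions have coefficients in $\{-1,0,1\}$. By
induction, two societies with the same pattern have the same runs, and each
run leads them to societies with the same winners.
\end{proof}

\begin{theorem}\label{thm:algorithm}
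If $\calR$ is $q$-linear and its winners are computable in polynomial time,
then \textsc{Pessimistic $\calR$-BSG} can be solved in time
$(2q+1)^{O(\tau^2)}$ times a polynomial in the length of the input.
\end{theorem}

\begin{proof}
For each type $v$ that does not rank $p$ first, let $f_v$ count the bribery
actions applied to voters who currently have type $v$. Let $v^-$ be obtained
from $v$ by shifting $p$ one position down. The bribed society $\mathbf w'$
satisfies
\begin{equation}\label{eq:bribery}
  w'_v=w_v-f_v+f_{v^-}\ge0,\qquad f_v\ge0,\qquad \textstyle\sum_v f_v\le b,
\end{equation}
where undefined terms are zero. Conversely, each integer solution
of~\eqref{eq:bribery} is realized by a bribery that handles the types from the
lowest position of $p$ to the highest.

Prescribing the sign of $\alpha\cdot\mathbf w'$ means requiring this number to
be at most $-1$, equal to $0$, or at least $1$. So testing whether some
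bribery yields prescribed signs for a set of vectors $\alpha$ is an ILP in at
most $\tau$ variables $f_v$. Kannan's version~\cite{kannan} of Lenstra's
algorithm~\cite{lenstra} finds a solution, if there is one, in time
$\tau^{O(\tau)}$ times a polynomial in the size of the program.

We go through the vectors $\alpha\in\{-q,\dots,q\}^V$ and keep the list of all
sign assignments to the vectors seen so far that some bribery attains. For
each new vector, we test the three extensions of each entry. The list is never
longer than the number of patterns. At the end we have one bribery for each
attainable pattern, and we test it by simulating its at most $\tau!$ runs.
Correctness and the time bound follow from Proposition~\ref{prop:patterns}.
\end{proof}

\begin{remark}\label{rem:optimistic}
For comparison, consider the optimistic variant under Plurality or Borda.
There are $2^{O(\tau\log\tau)}$ ways to guess a sequence of moves together
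with the set of vertices that are nonempty at its end. For each guess, the
legality of the moves, the absence of further moves, and the victory of $p$
are linear conditions on the variables in~\eqref{eq:bribery}. So time
$2^{O(\tau\log\tau)}$ times a polynomial suffices. The quadratic exponent thus
comes from having to win under every order.
\end{remark}

\section{Limits of ILP Formulations}\label{sec:ilp}

Faliszewski et al.~\cite{fgkt} describe voting rules and diffusion processes
by linear constraints on the society and on auxiliary variables. The cost of
this method is governed by the number of integer variables. We determine this
number for the pessimistic winning condition, without relying on ETH.

\begin{definition}[\bf Formulation]
Fix $\calR$ and $p$. A \emph{formulation} for a set $V$ of types and a number
$n$ of voters is a system of linear inequalities in $\mathbf w$ and in
auxiliary variables, each of them integer or continuous, such that an
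$n$-voter society $\mathbf w\in\N^V$ extends to a solution if and only if it
is secure.
\end{definition}

The system may depend on $V$ and $n$ in an arbitrary way.

\begin{theorem}\label{thm:ilp}
If $\calR$ respects duels, then for every sufficiently large $m$ there are a
set $V$ of $\tau=\Theta((m-4)!)$ types and a number $n$ for which every
formulation has $\Omega(\tau^2)$ auxiliary integer variables. If $\calR$ is
$q$-linear, then for all $V$ and $n$ there is a formulation with
$O(\tau^2\log(q+1))$ auxiliary variables, all of them binary.
\end{theorem}

\begin{proof}
For the lower bound, apply Proposition~\ref{prop:circuit} with $\lambda=3L$,
with all $F_i=0$, and with a circuit of size $O(L)$ that accepts exactly if
$J_2=0$ and some base-$4$ digit of $X$ is odd. The number of items is
$\Theta(L)$, so we can choose $L=\Theta((m-4)!)$ such that
Theorem~\ref{thm:society} applies with $r=m-4$. It provides $V$, $n$, and the
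affine map $\mathbf w(\cdot)$, with $\tau=\Theta(L)$.

Consider the $2^{L^2}$ vectors $\mathbf x$ in which every $x_{2,i}$ is zero
and every $x_{1,i}$ consists of $L$ base-$4$ digits from $\{0,2\}$. The
entries of each vector sum to less than $L4^L\le2^\lambda$, so these vectors
are adjustments, and all of them are safe. The midpoint of two distinct ones
is again an adjustment. It has a digit $1$ wherever the two differ, so it is
unsafe.

Suppose that some formulation has fewer than $L^2$ auxiliary integer
variables. Extend each of the $2^{L^2}$ secure societies
$\mathbf w(\mathbf x)$ to a solution. Two of these solutions, say those for
$\mathbf x$ and $\mathbf x'$, agree modulo $2$ on all auxiliary integer
variables. Their average is then a solution as well. It extends the society
$\mathbf w((\mathbf x+\mathbf x')/2)$, which is not secure. This is a
contradiction.

For the upper bound, we may assume that some $n$-voter society is secure. By
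Proposition~\ref{prop:patterns}, for some $h=O(\tau^2\log(q+1))$ there is a
map from $\{0,1\}^h$ onto the patterns of the secure $n$-voter societies.
Introduce binary variables $\mathbf y=(y_1,\dots,y_h)$. For each
$\mathbf z\in\{0,1\}^h$, write the inequalities that prescribe the pattern
assigned to $\mathbf z$, and relax each of them by $qn+1$ times the Hamming
distance between $\mathbf y$ and $\mathbf z$. This distance is an affine
function of $\mathbf y$. Since $|\alpha\cdot\mathbf w|\le qn$, the
inequalities for $\mathbf z\ne\mathbf y$ hold automatically. So $\mathbf w$
extends to a solution exactly if it has the pattern of a secure society, that
is, exactly if it is secure.
\end{proof}

\begin{remark}
Empty vertices do not affect the diffusion. So a formulation for all $m!$
types yields one for any smaller set, by fixing the other weights to zero. For
a rule that respects duels, and for a suitable $n$, it therefore needs
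$\Omega(((m-4)!)^2)$ integer variables.
\end{remark}

\section{Outlook}\label{sec:outlook}

For the common voting rules considered here, and assuming ETH, we have located
the exponent of pessimistic campaigning up to logarithmic factors. It is about
the square of the number of voter types. We close with three questions.

\begin{description}
\item[The Logarithmic Gap.] We lose a factor of $\log\tau$ because a check
  takes $\Theta(\log\tau)$ bits to store. Theorem~\ref{thm:ilp} needs no table
  and has no such loss. Does ETH exclude time $2^{o(\tau^2)}$ for Plurality?

\item[Small Electorates.] The collectors in Theorem~\ref{thm:society} already
  use a number of voters that is quasipolynomial in $\tau$. We do not know
  whether exhaustive search is optimal when $n$ is polynomial in $\tau$.

\item[Robust Campaigns.] In our instances, bribing one more voter can change
  the outcome. A manager who relies on polls would want a campaign that also
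  survives small relative errors in the weights. The low-order digits that we
  exploit would then lose their role, and it would be interesting to know how
  much faster such campaigns can be found.
\end{description}

\end{document}
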